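\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vps}{\boldsymbol{\varepsilon}}
\newcommand{\oP}{\overline{\Phi}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}
\centerline{\bf\Large Worst-Case Minima and Maxima of Stationary Gaussian Sequences}
\smallskip
\centerline{\bf\Large with Observations Sequentially Missing at Random}

\vspace{0.8cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract}: We ask how far the observed range of a stationary Gaussian sequence can shrink if each missingness indicator may depend on the values observed before it. Let the sequence be purely non-deterministic, with unit variance and one-step prediction variance $\sigma^2\in(0,1)$. For $0<\gamma\le(1+\sigma)/2$ we find the infimum of the growth rates of the observed maximum and minimum when at most $n^\gamma$ of $n$ values are lost. To first order nothing changes for $\gamma\le\sigma^2$, whereas at $\gamma=(1+\sigma)/2$ the rate has dropped from $\sqrt{2\ln n}$ to $\sqrt{(1+\sigma)\ln n}$. If the Wold coefficients are non-negative and non-increasing from lag one on, then no further drop is possible as long as $n^{1-o(1)}$ values are observed. Under an additional short memory condition, and for a constant observed proportion, we obtain the exact worst-case limit probabilities. They are of Gumbel form, and the probability of hiding both extremes is that of hiding one raised to the power $2^{(2+\sigma)/(1+\sigma)}$, in place of the power $2$ known for independent indicators.

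\medskip
\noindent{\bf Key words}: incomplete sample; missing at random; minima and maxima; stationary Gaussian sequence; prediction error.

\section{Introduction}

Let $\{X_t,t\in\mathbb Z\}$ be a centered stationary Gaussian sequence with unit variance and correlations $\rho_k$, and let $M_n$ and $m_n$ be the maximum and the minimum of $X_1,\ldots,X_n$. Put
\[
u_n(x)=\sqrt{2\ln n}+\frac{x-\frac12\ln(4\pi\ln n)}{\sqrt{2\ln n}},\qquad x\in\mathbb R .
\]
Under the Berman condition $\rho_k\ln k\to0$, both $M_n$ and $-m_n$ have Gumbel limits at these levels, and they are asymptotically independent, see \cite{Berman,Davis,LLR}.

In an incomplete sample $X_t$ is recorded only if an indicator $\varepsilon_t$ equals $1$. We write
\[
S_n=\sum_{t=1}^n\varepsilon_t,\qquad
M_n(\vps)=\max_{t\le n:\,\varepsilon_t=1}X_t,\qquad
m_n(\vps)=\min_{t\le n:\,\varepsilon_t=1}X_t ,
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The joint limit of $M_n(\vps)$ and $M_n$ was obtained in \cite{KP,MP}, and in \cite{Krajka} for a random limit of $S_n/n$. Hashorva and Weng \cite{HW} found the joint limit of all four extremes. Their theorem shows in particular that, if the Berman condition holds, the indicators are independent of the sequence and $S_n/n\to p\in(0,1]$ in probability, then
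\begin{equation}\label{HW}
\lim_{n\to\infty}\pk{-u_n(y)<m_n(\vps),\ M_n(\vps)\le u_n(x)}=\exp(-pe^{-x})\exp(-pe^{-y}).
\end{equation}
Strong dependence, order statistics and clustering are treated in \cite{HPW,FTY,GMS}. In all these papers the indicators are deterministic or independent of the data.

A gauge may however be switched off as a precaution when its own recent readings are alarming. The data are then missing at random in the sense of Rubin \cite{Rubin}, so that the mechanism can be ignored in likelihood inference. We ask how much of the true range such a mechanism can conceal. Only mechanisms that act in the order of time are considered.

Throughout, the sequence is purely non-deterministic, with Wold representation (see \cite{BD})
\begin{equation}\label{wold}
X_t=\sum_{j\ge0}c_j\xi_{t-j},\qquad c_0=\sigma\in(0,1),\qquad r:=\sqrt{1-\sigma^2}.
\end{equation}
Here the $\xi_t$ are independent $N(0,1)$ innovations, which generate the same filtration as the $X_t$. Thus $\sigma^2$ is the one-step prediction variance and $\rho_k\to0$. The excluded value $\sigma=1$ is the iid case.

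It turns out that \eqref{HW} can fail already in the leading term. For every sequence \eqref{wold}, losing only $n^{(1+\sigma)/2}$ values suffices to bring both observed extremes down to about $\sqrt{(1+\sigma)\ln n}$ in modulus. If $c_1\ge c_2\ge\cdots\ge0$, this level is also a floor for all mechanisms that retain $n^{1-o(1)}$ values. The reason is that a gap has to end, and the first value after a long gap cannot be forecast. If in addition the memory is short, we find the exact worst-case counterpart of \eqref{HW} for the maximum alone and for $x=y$. We know of no published result on this question. Raising an alarm when a predictor crosses a threshold, as our constructions do, goes back to \cite{deMare,Lindgren}, where all data are available. Adaptive sampling with the opposite aim of finding large Gaussian values is studied, for other processes, in \cite{ABM,GVM}.

Section 2 contains the two theorems and examples. The auxiliary lemmas and the proofs follow in Section 3.

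\section{Main Results}

Let $U$ be a random element independent of $\{X_t\}$, which carries any external randomness. Unless stated otherwise, the indicators may depend on $n$.

\medskip
\noindent{\bf Definition}: The indicators are \emph{sequentially missing at random} (SMAR) if each $\varepsilon_t$ is a function of $U$ and of the observed past $(\varepsilon_s,\varepsilon_sX_s)$, $1\le s<t$. They are \emph{predictable} if each $\varepsilon_t$ is a function of $U$ and of the complete past $X_s$, $s<t$.

\medskip
Indicators independent of the data are SMAR, and SMAR indicators are predictable.

\medskip
\noindent{\bf Definition}: Condition (M) holds if $c_1\ge c_2\ge\cdots\ge0$. Condition (S) holds if $X_t=\sum_{j\ge1}d_jX_{t-j}+\sigma\xi_t$ with $\sum_{j\ge1}j(|c_j|+|d_j|)<\infty$.

\medskip
For $\gamma\in(0,1)$ set
\begin{equation}\label{theta}
\theta(\gamma)=\max_{y^2+z^2\le1,\ y^2\le1-\gamma}(ry+\sigma z)=
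\begin{cases}
1,&\gamma\le\sigma^2,\\
r\sqrt{1-\gamma}+\sigma\sqrt\gamma,&\gamma\ge\sigma^2,
\end{cases}
\qquad \gamma_*=\frac{1+\sigma}2 .
\end{equation}
Note that $\theta(\gamma)\ge\sqrt\gamma$ for $\gamma\le\gamma_*$, with equality at $\gamma_*$.

\begin{theo}\label{T1}
Let $\{X_t\}$ satisfy \eqref{wold} and let $\delta>0$.

\noindent i) For each $\gamma\in(0,\gamma_*]$ there are SMAR indicators, not depending on $n$, such that $\E(n-S_n)=o(n^\gamma)$ and
\[
\limsup_{n\to\infty}\frac{\max(M_n(\vps),-m_n(\vps))}{\sqrt{2\ln n}}\le\theta(\gamma)+\delta\quad\text{a.s.}
\]
ii) If $\gamma\in(0,1)$ and the indicators are predictable with $\pk{n-S_n\le n^\gamma}\to1$, then
\[
\lim_{n\to\infty}\pk{\min(M_n(\vps),-m_n(\vps))\ge(\theta(\gamma)-\delta)\sqrt{2\ln n}}=1 .
\]
iii) If (M) holds and the indicators are SMAR with $\ln S_n/\ln n\to1$ in probability, then
\[
\lim_{n\to\infty}\pk{\min(M_n(\vps),-m_n(\vps))\ge(\sqrt{\gamma_*}-\delta)\sqrt{2\ln n}}=1 .
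\]
\end{theo}

To describe the floor in iii) exactly, we use the levels
\[
\tu_n(x)=\sqrt{(1+\sigma)\ln n}+\frac12\sqrt{\frac{1+\sigma}{\ln n}}\left(x-\ln\ln n-\ln\Bigl(2\pi\sqrt{\tfrac{1-\sigma}{1+\sigma}}\Bigr)\right).
\]

\begin{theo}\label{T2}
Let $\{X_t\}$ satisfy \eqref{wold}, (M) and (S), and fix $x\in\mathbb R$ and $p\in(0,1]$. If the indicators are SMAR and $S_n/n\to p$ in probability, then
\begin{align}
\limsup_{n\to\infty}\pk{M_n(\vps)\le\tu_n(x)}&\le\exp(-pe^{-x}),\label{one}\\
\limsup_{n\to\infty}\pk{-\tu_n(x)<m_n(\vps),\ M_n(\vps)\le\tu_n(x)}&\le\exp\bigl(-2^{\frac{2+\sigma}{1+\sigma}}pe^{-x}\bigr).\label{two}
\end{align}
Each of the two bounds is attained as a limit by suitable SMAR indicators, depending on $n$ and $x$, for which $S_n/n\to p$ in probability.
\end{theo}

\noindent{\bf Remarks}: a) Under (M), Theorem \ref{T1} gives the whole picture. With at most $n^\gamma$ values lost, the infimum of the attainable constants in front of $\sqrt{2\ln n}$ is $\theta(\min(\gamma,\gamma_*))$. It equals $1$ up to $\gamma=\sigma^2$, decreases until $\gamma=\gamma_*$, and then stays at $\sqrt{\gamma_*}$, even if a positive proportion less than one is lost. Since $\gamma_*>1/2$, the extremes cannot be reduced by more than the factor $1/\sqrt2$, however predictable the sequence is.

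\noindent b) The floor arises because the mechanism does not see the missing values. For predictable indicators, i) holds for all $\gamma\in(0,1)$, as the proof shows, and $\theta(\gamma)\to\sigma$ as $\gamma\to1$.

\noindent c) By Lemma \ref{Ltail} below, $\tu_n(x)$ are the Gumbel levels for the maximum of $n$ independent copies of $\min(X_0,\xi_0)$. In this sense, what cannot be hidden is a large value that comes with an equally large innovation.

\noindent d) By symmetry \eqref{one} holds for $-m_n(\vps)$ as well. In \eqref{HW} with $x=y$ the two-sided probability is the square of the one-sided one. In Theorem \ref{T2} the power lies strictly between $2\sqrt2$ and $4$: a gap made to hide a maximum ends with a value that may be extreme in either direction.

\noindent e) Without (M) we do not determine the infimum for $\gamma>\gamma_*$. It lies between $\theta(\gamma)$ and $\sqrt{\gamma_*}$, and Example 2 shows that iii) can fail.

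\medskip
\noindent{\bf Example 1}. Let $X_t=\phi X_{t-1}+\sigma(\xi_t+\vartheta\xi_{t-1})$ with $0\le\phi<1$, $|\vartheta|<1$, $\phi+\vartheta>0$ and $\sigma^2=(1-\phi^2)/(1+2\phi\vartheta+\vartheta^2)$. Then $c_j=\sigma(\phi+\vartheta)\phi^{j-1}$ for $j\ge1$, and both (M) and (S) hold. For the autoregression with $\phi=0.8$, $\vartheta=0$, the two critical numbers of missing values are $n^{0.36}$ and $n^{0.8}$. The FARIMA$(0,d,0)$ sequence with $0<d<1/2$ has $c_{j+1}/c_j=(j+d)/(j+1)$. It satisfies (M), so all of Theorem \ref{T1} applies, with $\sigma=\Gamma(1-d)/\sqrt{\Gamma(1-2d)}$.

\medskip
\noindent{\bf Example 2}. For $X_t=-rX_{t-1}+\sigma\xi_t$ one extreme can be hidden better than two, already to first order. Write $r=\sin\alpha$ and $r^2=\sin\alpha'$ with $0<\alpha'<\alpha<\pi/2$, and put $a=\sin\frac{\alpha-\alpha'}2$. Observe $X_1$. After observing $X_t$, go on to $X_{t+1}$ if $y:=-X_t\le a\sqrt{2\ln t}$, and to $X_{t+2}$ otherwise. Then $\E(n-S_n)=o(n)$, and
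\[
X_{t+1}=y\sin\alpha+z\cos\alpha,\qquad X_{t+2}=-y\sin\alpha'+z'\cos\alpha',
\]
where each of $z,z'$ is $N(0,1)$ and independent of $y$. By the Borel--Cantelli lemma, $y^2+z^2$ and $y^2+z'^2$ are a.s.\ at most $(2+o(1))\ln t$. Maximising the two linear forms over the parts $y\le a$ and $y\ge a$ of the unit disc gives
\[
\limsup_{n\to\infty}\frac{M_n(\vps)}{\sqrt{2\ln n}}\le\cos\frac{\alpha+\alpha'}2<\cos\frac\alpha2=\sqrt{\gamma_*}\quad\text{a.s.}
\]
On the other hand, $\{(-1)^tX_t\}$ satisfies (M) and (S), and it has the same moduli and the same SMAR indicators as $\{X_t\}$. Hence the floor in iii) remains valid for $\max(M_n(\vps),-m_n(\vps))$, and \eqref{two} remains valid and sharp.

\section{Further Results and Proofs}

Let $\oP$ be the $N(0,1)$ survival function and let $\F_t$ be the $\sigma$-field generated by $U$ and $\xi_s$, $s\le t$. The letter $C$ stands for positive constants that do not depend on $n$, $t$ or $g$. For $g\ge0$ we write
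\begin{equation}\label{forecast}
X_{t+g}=\mu_{t,g}+\sigma_g\zeta_{t,g},\qquad
\mu_{t,g}=\sum_{j\ge1}c_{j+g}\xi_{t-j},\qquad
\sigma_g^2=\sum_{j=0}^gc_j^2,\qquad r_g^2=1-\sigma_g^2 .
\end{equation}
Here $\zeta_{t,g}$ is $N(0,1)$ and independent of $\F_{t-1}$. With $Y_t=\mu_{t,0}/r$ we have $X_t=rY_t+\sigma\xi_t$, where $Y_t$ and $\xi_t$ are independent $N(0,1)$ variables. When dealing with arbitrary indicators we set $\varepsilon_t=1$ for $t>n$ and define
\[
N_t=\min\{s\ge t:\varepsilon_s=1\}.
\]
Arbitrary SMAR indicators enter the proofs only through predictability and the next lemma.

\begin{lem}\label{Lnext}
For SMAR indicators $N_t$ is $\F_{t-1}$-measurable. Consequently, given $\F_{t-1}$, the variable $X_{N_t}$ is normal with mean $\mu_{t,g}$ and variance $\sigma_g^2$, where $g=N_t-t$.
\end{lem}

\noindent\textsc{Proof of Lemma} \ref{Lnext}
For $s\ge t$ let $e_s$ be the value that the rule defining $\varepsilon_s$ returns when it is given $U$, the actual observed past before $t$, and the pairs $(0,0)$ at the times $t,\ldots,s-1$. Each $e_s$ is $\F_{t-1}$-measurable, and by induction $\varepsilon_s=e_s$ up to and including the first $s$ with $e_s=1$. The second claim follows from \eqref{forecast}.
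\QED

The following bound is a variant of a standard supermartingale estimate, cf.\ \cite{Freedman}.

\begin{lem}\label{Lsuper}
For $1\le t\le n$ let $q_t\in[0,1]$ be $\F_{t-1}$-measurable and let $E_t$ be an event with $\pk{E_t\mid\F_{t-1}}\ge q_t$. Suppose that $E_s\cap\{q_s>0,q_t>0\}\in\F_{t-1}$ for $s<t$. Then for $\lambda>0$
\[
\mathbb P\Bigl\{\sum_{t\le n}q_t\ge\lambda\ \text{and no $E_t$ with $q_t>0$ occurs}\Bigr\}\le e^{-\lambda}.
\]
\end{lem}

\noindent\textsc{Proof of Lemma} \ref{Lsuper}
Put $Z_t=\prod_{s\le t:\,q_s>0}e^{q_s}\I(E_s^c)$ and $Z_0=1$. By assumption $Z_{t-1}\I(q_t>0)$ is $\F_{t-1}$-measurable. Since $e^q(1-q)\le1$, we get $\E Z_t\le\E Z_{t-1}$. Now apply Markov's inequality to $Z_n$.
\QED

\begin{lem}\label{Lsteer}
Fix $a\in(0,1)$, $\delta\in(0,r)$ and $K\ge1$ with $r_K\le\delta$, and write $L=\sqrt{2\ln n}$. Call $t$ critical if $0\le\xi_{t-j}-ac_jL/r\le1$ for $j=1,\ldots,K$. This event has probability at least $n^{-a^2-o(1)}$. Moreover, with probability tending to one,
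\[
\mu_{t,g}\ge\Bigl(\frac ar\,\beta_g-4\delta\Bigr)L,\qquad\text{where }\beta_g=\sum_{j\ge1}c_jc_{j+g},
\]
simultaneously for all critical $t\in[1,n]$ and all $g\in[0,n]$.
\end{lem}

\noindent\textsc{Proof of Lemma} \ref{Lsteer}
For real $v$ we have $\pk{0\le\xi_0-vL\le1}=n^{-v^2+o(1)}$, and $\sum_{j\ge1}(ac_j/r)^2=a^2$. This gives the first claim. The sum $\sum_{j>K}c_{j+g}\xi_{t-j}$ has variance at most $\delta^2$, so its modulus exceeds $2\delta L$ with probability at most $n^{-4}$. There are only $n(n+1)$ pairs $(t,g)$. For critical $t$ and large $n$, the Cauchy--Schwarz inequality gives
\[
\sum_{j=1}^Kc_{j+g}\xi_{t-j}\ge\frac{aL}r(\beta_g-\delta^2)-\sqrt K\ge\Bigl(\frac ar\,\beta_g-2\delta\Bigr)L ,
\]
and the second claim follows.
\QED

\noindent\textsc{Proof of Theorem} \ref{T1}
i) Put $a=\sqrt{1-\gamma}$ and $L_t=\sqrt{2\ln t}$, and fix $\eta>0$ and a large integer $K$. Write
\[
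\E(X_t\mid X_{t-1},\ldots,X_{t-K})=r'Y'_t,\qquad X_t=r'Y'_t+\sigma'Z_t,
\]
where $Y'_t$ and $Z_t$ are independent $N(0,1)$ variables. Then $(r',\sigma')\to(r,\sigma)$ as $K\to\infty$. Since $\rho_k\to0$, there is an $\ell\ge1$ such that $|\mathrm{Cov}(Y'_t,X_s)|\le\eta$ for $s\ge t+\ell$.

The rule starts by observing $X_1,\ldots,X_K$. Whenever the $K$ values before time $t$ have been observed, it observes $X_t$ if $|Y'_t|\le aL_t$. Otherwise it skips $X_t,\ldots,X_{t+\ell-1}$ and observes the next $K$ values unconditionally. These indicators are SMAR, and
\[
\E(n-S_n)\le2\ell\sum_{t\le n}\oP(aL_t)=o(n^\gamma).
\]
A $\chi^2_2$ variable exceeds $(1+\eta)L_t^2$ with probability $t^{-1-\eta}$, and the covariance matrix of $(Y'_t,X_s)$ has eigenvalues at most $1+\eta$. Hence a.s., for all large $t$,
\[
Y_t'^2+Z_t^2\le(1+\eta)L_t^2,\qquad Y_t'^2+X_s^2\le(1+\eta)^2L_t^2\quad(t+\ell\le s<t+\ell+K).
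\]
Therefore, with finitely many exceptions, a value observed because $|Y'_t|\le aL_t$ satisfies
\[
|X_t|/L_t\le\max\{r'y+\sigma'z:\ y^2+z^2\le1+\eta,\ |y|\le a\},
\]
and a value observed unconditionally satisfies $|X_s|/L_s\le\sqrt{(1+\eta)^2-a^2}$. As $K\to\infty$ and $\eta\to0$, these bounds tend to $\theta(\gamma)$ and to $\sqrt\gamma\le\theta(\gamma)$, which proves i). A predictable rule can simply skip those $t$ with $|Y'_t|>aL_t$. Then only the first bound is needed, which justifies Remark b).

\smallskip
In ii) and iii) it suffices to treat $M_n(\vps)$, since we can replace $X_t$ by $-X_t$. We use the notation of Lemma \ref{Lsteer}, in which $\delta$ may be taken arbitrarily small.

\smallskip
ii) Take $a,b>0$ and $\nu$ with $\max(\gamma,b^2)<\nu<1-a^2$. The number of critical multiples of $K$ in $[1,n]$ is binomial with mean at least $n^{1-a^2-o(1)}$. So with probability tending to one at least $n^\nu$ of them are observed. Put $q_t=\oP(bL)$ at these observed times and $q_t=0$ elsewhere, and let $E_t=\{\xi_t>bL\}$. Then $\sum_tq_t\to\infty$ in probability, because $n^\nu\oP(bL)\to\infty$. By Lemmas \ref{Lsuper} and \ref{Lsteer}, and since $\beta_0=r^2$, with probability tending to one some observed value is at least $(ar+b\sigma-4\delta)L$. The supremum of $ar+b\sigma$ over the admissible $a,b$ is $\theta(\gamma)$.

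\smallskip
iii) Take $a,b>0$ and $\nu$ with $a^2+b^2<\nu<1$, and put $J=\lceil n^\nu\rceil$. Define
\[
s_1=N_1,\qquad t_i=s_i+K+1,\qquad s_{i+1}=N_{t_i},\qquad g_i=s_{i+1}-t_i ,
\]
and let $E_i$ be the event that $t_i$ is critical and $\zeta_{t_i,g_i}>bL$. Whether $t_i$ is critical depends only on the $K$ innovations following the stopping time $s_i$. By Lemma \ref{Lnext}, $\zeta_{t_i,g_i}$ is $N(0,1)$ given $\F_{t_i-1}$. Hence $E_i\in\F_{s_{i+1}}$, and $\pk{E_i\mid\F_{s_i}}\ge n^{-a^2-b^2-o(1)}$. So with probability tending to one some $E_i$ with $i\le J$ occurs.

Each interval $[s_i,s_{i+1})$ contains at most $K+1$ observed times. Thus $s_{J+1}>n$ forces $S_n\le J(K+1)$, which has probability tending to zero. By (M) we have $\beta_g\ge\sum_{j\ge1}c_{j+g}^2=1-\sigma_g^2$. Lemma \ref{Lsteer} now gives, with probability tending to one,
\[
\frac{M_n(\vps)}L\ge\min_{\sigma\le s\le1}\Bigl(\frac ar(1-s^2)+bs\Bigr)-4\delta=\min(ar+b\sigma,\,b)-4\delta ,
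\]
where the equality holds by concavity in $s$. As $(a,b)\to(\sqrt{1-\gamma_*},\sqrt{\gamma_*})$, both terms of the last minimum tend to $\sqrt{\gamma_*}$.
\QED

From now on we assume (M) and (S). Then $c_1>0$ and $\rho_1>0$. We treat \eqref{one} and \eqref{two} together by setting $k=1$, $\psi(z)=z$ in the first case and $k=2$, $\psi(z)=|z|$ in the second. Put $u=\tu_n(x)$. The event of interest is, up to a null set,
\[
H_n=\{\psi(X_t)\le u\ \text{for all observed}\ t\le n\}.
\]
We shall use repeatedly that $\oP(v+s/v)\sim e^{-s}\oP(v)$ as $v\to\infty$, locally uniformly in $s$. Define $u_*$ by $\oP(u_*)=k\oP(u)$, so that $u_*=u-(\ln k+o(1))/u$, and let
\[
\tau=k^{\frac{2+\sigma}{1+\sigma}}e^{-x},\qquad
A=\frac{(1-\sigma)u}r=\frac{ru}{1+\sigma},\qquad
f(y)=\oP\Bigl(\max\Bigl(\frac{u-ry}\sigma,\,u_*\Bigr)\Bigr).
\]
Note that $f(Y_0)=\pk{X_0>u,\,\xi_0>u_*\mid Y_0}$. For $w>0$ let $W=\{y:|\psi(y)-A|\le w/u\}$. The first assertion of the next lemma is the classical bivariate Mills ratio, see \cite{Savage}.

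\begin{lem}\label{Ltail}
Locally uniformly in $s,s'\in\mathbb R$,
\begin{equation}\label{tail}
n\pk{X_0>u+s/u,\ \xi_0>u+s'/u}\to\exp\Bigl(-x-\frac{s+s'}{1+\sigma}\Bigr).
\end{equation}
In particular $nk\,\E f(Y_0)\to\tau$ and $n\oP(A)\oP(u)=O(1)$. For every $\delta>0$ there is a $w$ such that $n\E\{f(|Y_0|)\I(Y_0\in W)\}\ge\tau-\delta$ for all large $n$.
\end{lem}

\noindent\textsc{Proof of Lemma} \ref{Ltail}
The pair $(X_0,\xi_0)$ has correlation $\sigma$. Its density at $(u+s/u,u+s'/u)$ equals
\[
\frac1{2\pi r}\exp\Bigl(-\frac{u^2+s+s'}{1+\sigma}-\frac{s^2-2\sigma ss'+s'^2}{2r^2u^2}\Bigr).
\]
By the definition of $\tu_n(x)$, we have $n(1+\sigma)^2(2\pi ru^2)^{-1}e^{-u^2/(1+\sigma)}\to e^{-x}$. Dominated convergence gives \eqref{tail}, and monotonicity makes it locally uniform. The choice $s=0$, $s'=-\ln k+o(1)$ yields $nk\,\E f(Y_0)\to\tau$. Since $rA+\sigma u=u$, we also have $\oP(A)\oP(u)\le\pk{X_0>u,\xi_0>u}$.

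By \eqref{tail}, for a large fixed $v$ and all large $n$, the part of $\{X_0>u,\xi_0>u_*\}$ on which $\max(X_0,\xi_0)>u+v/u$ has probability at most $\delta/(2kn)$. On the remaining part
\[
|Y_0-A|=|X_0-u-\sigma(\xi_0-u)|/r\le(2v+1)/(ru).
\]
The last claim follows with $w=(2v+1)/r$, since $W$ consists of $k$ symmetrically placed intervals.
\QED

Next we truncate the memory. Put $\ell=\lceil\ln^2n\rceil$ and $\eta=1/\ln n$. Then $u\eta\to0$, and $\ell^2\oP(\kappa u)\to0$ for every $\kappa>0$. Define
\[
\widetilde r^{\,2}=\sum_{j=1}^\ell c_j^2,\qquad
\tY_t=\frac1{\widetilde r}\sum_{j=1}^\ell c_j\xi_{t-j},\qquad
\tX_t=r\tY_t+\sigma\xi_t .
\]
The triple $(\tY_t,\xi_t,\tX_t)$ has the same law as $(Y_t,\xi_t,X_t)$. By (S), $r_\ell\le C/\ell$. Hence $0\le r-\widetilde r\le C/\ell^2$, and $Y_t-\tY_t$ has standard deviation at most $C/\ell$. Let
\[
V_{t,g}=\mu_{t,g}-\mathrm{Cov}(\mu_{t,g},\tY_t)\,\tY_t ,
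\]
and call $t$ \emph{regular} if $|V_{t,0}|\le\eta$ and $|V_{t,g}|\le c_{g+1}^{5/8}\ln u$ for all $g\ge1$. The following lemma says that once the forecast is close to $A$, no choice of the next observation time avoids the risk $f$.

\begin{lem}\label{Lrisk}
The event that $t$ is regular belongs to $\F_{t-1}$, is independent of $\tY_t$, and has probability tending to one. For fixed $w$, if $t$ is regular and $\tY_t\in W$, then
\[
\pk{\psi(X_{t+g})>u\mid\F_{t-1}}\ge(1-o(1))f(|\tY_t|)\qquad\text{for all }g\ge0,
\]
where the $o(1)$ term is deterministic and does not depend on $t$ or $g$.
\end{lem}

\noindent\textsc{Proof of Lemma} \ref{Lrisk}
The $V_{t,g}$ are $\F_{t-1}$-measurable, and they are jointly Gaussian with $\tY_t$ and uncorrelated with it. By (M) and (S), $c_j\le Cj^{-2}$. Hence for $g\ge1$
\begin{equation}\label{rg}
g^{1/4}r_g^2\le c_{g+1}^{5/4}\sum_{j>g}j^{1/4}c_j^{3/4}\le Cc_{g+1}^{5/4}.
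\end{equation}
Since $\mathrm{Var}\,V_{t,0}=r_\ell^2$ and $\mathrm{Var}\,V_{t,g}\le r_g^2$, the probability that $t$ is not regular is at most
\[
2\oP(\eta\ell/C)+2\sum_{g\ge1}\oP\bigl(g^{1/8}\ln u/C\bigr)\to0 .
\]

Now let $t$ be regular and $y=\tY_t\in W$. By symmetry we may assume that $|y-A|\le w/u$. For $g=0$ we have $\mu_{t,0}=\widetilde ry+V_{t,0}=ry+o(1/u)$ and $(u-ry)/\sigma=u+O(1/u)$. So the conditional probability is at least $(1-o(1))\oP((u-ry)/\sigma)\ge(1-o(1))f(y)$.

For $g\ge1$ it suffices to prove the lower bound $(1-o(1))k\oP(u)$. All estimates below are uniform in $g$. Put $b_g=\sum_{j=1}^\ell c_jc_{j+g}$. By (M),
\[
b_g\ge c_1c_{g+1},\qquad r_g^2\le b_g+c_{g+1}\sum_{j>\ell}c_j\le(1+o(1))b_g .
\]
Consequently
\[
\mathrm{Cov}(\mu_{t,g},\tY_t)\,y=\frac{b_gy}{\widetilde r}\ge(1-o(1))\frac{ub_g}{1+\sigma},\qquad
u(1-\sigma_g)=\frac{ur_g^2}{1+\sigma_g}\le(1+o(1))\frac{ub_g}{1+\sigma_1}.
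\]
Since $\sigma_1>\sigma$, there is a constant $\kappa>0$ such that, for large $n$, the first of these quantities exceeds the second by at least $2\kappa uc_{g+1}$. Distinguishing whether or not $c_{g+1}\ge u^{-7/4}$, we see that
\[
|V_{t,g}|\le c_{g+1}^{5/8}\ln u\le\kappa uc_{g+1}+o(1/u).
\]
Thus $\mu_{t,g}\ge u(1-\sigma_g)+\kappa uc_{g+1}-o(1/u)$. As $\sigma\le\sigma_g\le1$, it follows that
\begin{equation}\label{key}
\frac{u-\mu_{t,g}}{\sigma_g}\le u-\kappa uc_{g+1}+o(1/u).
\end{equation}
This proves the claim for $k=1$. Let $k=2$. If $\kappa u^2c_{g+1}\ge1$, then by \eqref{key} the upper tail alone has conditional probability at least $(e-o(1))\oP(u)\ge2\oP(u)$. Otherwise $r_g^2=O(u^{-5/2})$ by \eqref{rg}, so that $u/\sigma_g=u+o(1/u)$. A normal law with given variance puts the most mass on $[-u,u]$ when it is centered. Hence the conditional probability is at least $2\oP(u/\sigma_g)=(2-o(1))\oP(u)$.
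\QED

\noindent\textsc{Proof of Theorem} \ref{T2}
We have to show that $\limsup_{n\to\infty}\pk{H_n}\le e^{-p\tau}$ for all admissible indicators, and that $\liminf_{n\to\infty}\pk{H_n}\ge e^{-p\tau}$ for some.

\smallskip
\noindent\emph{Arbitrary indicators.} Fix $0<\delta<\min(1,\tau)$ and choose $w$ by Lemma \ref{Ltail}. Put
\[
h(y)=(1-\delta)f(|y|)\I(y\in W),\qquad \overline h=\E h(\tY_0).
\]
Then $h\le2\oP(u)$, and for large $n$ we have $(1-\delta)(\tau-\delta)\le n\overline h\le C$.

Call $t\in(\ell,n]$ \emph{marked} if $\varepsilon_{t-\ell}=1$, $t$ is regular, $\tY_t\in W$, and $\tY_s\notin W$ for $t-\ell\le s<t$. Let $q_t=h(\tY_t)$ for marked $t$ and $q_t=0$ otherwise, and let $E_t=\{\psi(X_{N_t})>u\}$. Then $q_t$ is $\F_{t-1}$-measurable. By Lemmas \ref{Lnext} and \ref{Lrisk}, $\pk{E_t\mid\F_{t-1}}\ge q_t$ for large $n$. If $s<t$ are both marked, then $s<t-\ell$ and $\varepsilon_{t-\ell}=1$, so $N_s\le t-\ell$. Hence Lemma \ref{Lsuper} applies. On $H_n\cap\{\psi(X_{n+1})\le u\}$ no $E_t$ with $t\le n$ occurs. Therefore
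\begin{equation}\label{Hn}
\pk{H_n}\le e^{-\lambda}+\mathbb P\Bigl\{\sum_{t\le n}q_t<\lambda\Bigr\}+2\oP(u),\qquad\lambda>0 .
\end{equation}

We have $\sum_tq_t\ge\Lambda_1-\Lambda_2-\Lambda_3$, where, summing over $\ell<t\le n$,
\[
\Lambda_1=\sum_t\varepsilon_{t-\ell}h(\tY_t),\quad
\Lambda_2=\sum_th(\tY_t)\sum_{s=t-\ell}^{t-1}\I(\tY_s\in W),\quad
\Lambda_3=\sum_th(\tY_t)\I(t\text{ not regular}).
\]
By Lemma \ref{Lrisk}, $\E\Lambda_3=o(n\overline h)\to0$.

The correlations of the stationary sequence $\{Y_t\}$ tend to zero, so at non-zero lags their moduli are bounded away from $1$. Since $Y_0-\tY_0\to0$ in $L^2$, there is a $\varrho<1$ with $|\mathrm{Cov}(\tY_s,\tY_t)|\le\varrho$ for all $s\ne t$ and large $n$. Conditioning on $\tY_t$ gives
\[
\E\Lambda_2\le n\overline h\cdot2\ell\,\oP\bigl((1-\varrho)A-2w/u\bigr)\to0 .
\]

Finally, $D_t=\varepsilon_{t-\ell}(h(\tY_t)-\overline h)$ is $\F_{t-1}$-measurable. Its conditional mean given $\F_{t-\ell-1}$ is zero, because $\varepsilon_{t-\ell}$ is measurable with respect to this $\sigma$-field and $\tY_t$ is independent of it. So $D_s$ and $D_t$ are orthogonal for $|t-s|\ge\ell$, and
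\[
\E\bigl(\Lambda_1-\overline hS_{n-\ell}\bigr)^2\le2\ell n\,\E h(\tY_0)^2\le4\ell\,\oP(u)\,n\overline h\to0 .
\]
As $S_{n-\ell}/n\to p$ in probability, the middle term in \eqref{Hn} tends to zero for each $\lambda<p(1-\delta)(\tau-\delta)$. Letting $\delta\to0$ proves \eqref{one} and \eqref{two}.

\smallskip
\noindent\emph{Extremal indicators.} Put $T=u-\sigma u_*\ge rA$ and $\widehat X_t=\sum_{j=1}^\ell d_jX_{t-j}$. The following rule is run until time $\lfloor pn\rfloor$, and nothing is observed afterwards.
\begin{enumerate}
\item Observe $X_1,\ldots,X_\ell$ and enter the normal state.
\item In the normal state, observe $X_t$ if $\psi(\widehat X_t)\le T$. Otherwise raise an alarm at $t$ and skip $X_t,\ldots,X_{t+\ell-1}$.
\item After an alarm at $t$, observe $X_{t+\ell},\ldots,X_{t+2\ell-1}$ one by one. If one of them, say $X_s$, has $|X_s|>\rho_1u/2$, break off, skip $X_{s+1},\ldots,X_{s+\ell}$, and observe $X_{s+\ell+1},\ldots,X_{s+2\ell}$ unconditionally. In either case return to the normal state.
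\end{enumerate}
In the normal state the preceding $\ell$ values have always been observed, so these indicators are SMAR. By (S), both $X_t-\tX_t$ and $\widehat X_t-r\tY_t$ have standard deviation at most $C/\ell$. Since $n\oP(\eta\ell/C)\to0$, with probability tending to one all these differences with $1\le t\le n$ are at most $\eta$ in modulus. We work on this event. An alarm at $t$ then implies
\[
Q_t=\{\psi(r\tY_t)>T-\eta\},\qquad\text{and}\quad\pk{Q_t}\le C\oP(A).
\]
Each alarm costs at most $2\ell$ values and $\ell\,\oP(A)\to0$. Hence $S_n/n\to p$ in probability.

We now list the ways in which $H_n$ can fail. The first $\ell$ values contribute a probability of at most $2\ell\,\oP(u)\to0$. A failure in step 3, at a time other than $t+\ell$, requires $Q_t$ together with one of the events
\begin{align*}
&\{|\tX_{s-1}|\le\rho_1u/2+\eta,\ |\tX_s|>u-\eta\},&&t+\ell<s<t+2\ell,\\
&\{|\tX_s|>\rho_1u/2-\eta,\ |\tX_{s'}|>u-\eta\},&&t+\ell\le s<t+2\ell,\quad s+\ell<s'\le s+2\ell .
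\end{align*}
These involve only innovations with index at least $t$, so they are independent of $Q_t$. Each has probability at most $C\oP(u)\oP(\rho_1u/3)$. For the first, condition on $\tX_s$ and use $\mathrm{Cov}(\tX_{s-1},\tX_s)\to\rho_1$. For the second, note that $\tX_s$ and $\tX_{s'}$ are independent. By Lemma \ref{Ltail}, the total probability of these failures is at most
\[
Cn\oP(A)\oP(u)\cdot\ell^2\,\oP(\rho_1u/3)\to0 .
\]

Any other failure occurs in the normal state or at the first observation after an alarm. It implies, for some $t\le pn$, the event
\[
B_t=\{\psi(r\tY_t)\le T+\eta,\ \psi(\tX_t)>u-\eta\}\cup\bigl(Q_t\cap\{\psi(\tX_{t+\ell})>u-\eta\}\bigr).
\]
By symmetry, the independence of $\tY_t$ and $\tX_{t+\ell}$, and $u\eta\to0$,
\begin{align*}
\frac{\pk{B_t}}k&\le\pk{rY_0\le T+\eta,\ X_0>u-\eta}+\pk{rY_0>T-\eta}k\oP(u-\eta)\\
&\le\pk{rY_0\le T+\eta,\ X_0>u-\eta}+(1+o(1))\pk{rY_0>T+\eta,\ \xi_0>u_*-2\eta/\sigma}.
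\end{align*}
The two events in the last line are disjoint. Since $T+\sigma u_*=u$, both are contained in $\{X_0>u-\eta,\ \xi_0>u_*-2\eta/\sigma\}$. So \eqref{tail} gives $n\pk{B_t}\le\tau+o(1)$.

The event $B_t$ depends only on $\xi_{t-\ell},\ldots,\xi_{t+\ell}$. Cut $\{1,\ldots,\lfloor pn\rfloor\}$ into alternating long blocks of length $m=\lceil\sqrt n\,\rceil$ and short blocks of length $2\ell$, the last block being possibly incomplete. The families of events belonging to different long blocks are independent. A union bound within each long block and over all short blocks yields
\[
\mathbb P\Bigl\{\bigcap_{t\le pn}B_t^c\Bigr\}\ge\bigl(1-m\pk{B_1}\bigr)^{pn/m+1}-2\ell\Bigl(\frac nm+1\Bigr)\pk{B_1}\ge e^{-p\tau}-o(1).
\]
Hence $\liminf_{n\to\infty}\pk{H_n}\ge e^{-p\tau}$ for this rule, and the proof is complete.
\QED

\begin{thebibliography}{99}
\bibitem{Freedman} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. {\em Ann. Probab.}, 1(6):910--925, 1973.
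\end{thebibliography}

\end{document}
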